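# When Rules for Sequences of Committees Must Be Utilitarian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm, Bredereck, and Fluschnik proposed five properties for rules that elect egalitarian sequences of committees. We ask which rules satisfy them while being *verifiable*, meaning that winners can be recognized in polynomial time. Assuming P ≠ NP and binary-encoded utilities, we prove that every anonymous, verifiable rule satisfying Pareto efficiency and safe concatenation elects only sequences of maximum total utility. The same holds for approval ballots if the rule also satisfies independent groups. With scale invariance in place of anonymity, winners lexicographically maximize fixed weighted sums. Under the same two assumptions, we determine exactly which sets of the five properties are compatible with an egalitarian approximation guarantee when winners must be found and recognized in polynomial time. Finally, and unconditionally, leximin is the only anonymous welfarist rule with all five properties.

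## 1 Prologue

When a group takes several decisions together, an agent who loses one of them can be compensated in another. Egalitarian rules exploit this, but they are NP-hard to compute. A natural response is to look for a fast rule that gives up some egalitarian welfare and keeps the axiomatic properties. We study whether such a rule can exist in the model of Böhm, Bredereck, and Fluschnik [5].

**Definition 1.** An *election* $\mathcal E$ consists of a set $A$ of $n\ge1$ agents and a sequence of $\tau$ *levels*. Level $t$ has a candidate set $C_t$, utilities $u_t\colon A\times C_t\to\mathbb N_0$, and a committee size $1\le k_t\le|C_t|$. A sequence $X=(X_1,\dots,X_\tau)$ is *valid* if $X_t\subseteq C_t$ and $|X_t|=k_t$ for all $t$. Its *score vector* $s(X)$ has entries $s_a(X)=\sum_t\sum_{c\in X_t}u_t(a,c)$. A *rule* maps each election to a nonempty set of valid sequences, its *winners*.

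Central to this paper is *safe concatenation*, introduced in [5]. If two elections are held jointly, then some winner must have a minimum score at least as high as the agents would get from holding them separately. The maximin rule has this property because it is optimal. The sum rule has it because it ignores the interaction between levels. One might expect many efficient rules between these extremes.

*Example 1.* Ada and Bo choose one activity for each of three days. Every day they can hike, with utilities $(2,0)$, or visit a museum, with utilities $(0,1)$. The sum rule picks three hikes and gives scores $(6,0)$. Leximin picks one hike and gives $(2,2)$. Now take any anonymous, Pareto efficient rule that satisfies safe concatenation. We will show that if it allows even one museum visit in this election, then recognizing its winners is NP-hard under Turing reductions, however it is defined elsewhere. ◁

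**Our Contributions.** The properties of [5] are safe concatenation (P1), safe union (P2), sub-consistency (P3), Pareto efficiency (P4), and independent groups (P5). We call a rule *verifiable* if its winners can be recognized in polynomial time, and *tractable* if, in addition, a winner can be found in polynomial time. Every deterministic polynomial-time algorithm that returns one valid sequence is a tractable rule. Table 1 lists our results.

| Rules considered | Properties | Result | Theorem |
|---|---|---|---|
| anonymous, verifiable | P1, P4 | winners maximize the sum | 1(a) |
| anonymous, verifiable, approval ballots | P1, P4, P5 | winners maximize the sum | 1(b) |
| scale-invariant, verifiable | P1, P4 | winners lexicographically maximize fixed weighted sums | 2 |
| tractable, with an egalitarian guarantee | any subset | possible if and only if P4 is combined with neither P1 nor P2 | 3 |
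| anonymous welfarist | P1, P4, P5 | leximin, or the sum with truncated leximin tie-breaking | 4 |
| anonymous welfarist | all five | leximin only | 4 |

*Table 1: Theorems 1–3 assume P ≠ NP, and general utilities are encoded in binary. Theorem 4 is unconditional.*

Theorems 1–3 do not assume that the rule optimizes an objective. They therefore cover greedy rules, local search, and rounding schemes. The complexity assumption is necessary: if P = NP, then leximin is tractable and contradicts all three conclusions.

Two standard lemmas, marked ★, are proved in the appendix.

**Related Work.** Egalitarian committee sequences were studied by Deltl et al. [8]. Elkind et al. [10] give hardness and approximation results for egalitarian welfare in temporal approval elections. Böhm et al. [5] test six particular rules against P1–P5 and find that only leximin satisfies all five. We turn their comparison into statements about entire classes of rules.

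The closest classical result is due to Myerson [15]. On convex, comprehensive utility sets, Pareto optimality, concavity, and independence of irrelevant alternatives force a rule to be utilitarian or egalitarian. His concavity and the superadditivity of Perles and Maschler [16] protect every agent when problems are merged, whereas safe concatenation protects only the minimum score. Our Theorems 1 and 2 use neither convexity nor independence of irrelevant alternatives. Deschamps and Gevers [9] jointly characterize leximin and utilitarian orderings through separability and an invariance axiom. Theorem 4 is of this kind, with safe concatenation in place of invariance.

Using tractability as an axiom is an idea of Camara [6], who shows that tractable expected-utility maximizers must bracket their choices. He assumes an underlying objective, which we derive. Earlier, Bartholdi et al. [3] observed that axioms can force a voting rule to be NP-hard.

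Testing Pareto efficiency is coNP-complete for allocations [7, 1] and for committees [2], and our reductions build on this phenomenon. It does not by itself make a Pareto efficient rule hard, since fractional Pareto efficiency can be tested by linear programming [4]. Our task is to force an unknown rule to decide the hard instances.

## 2 Preliminaries

Vector inequalities are coordinatewise, and $x\gneq y$ means $x\ge y$ and $x\ne y$. We write $\mathbf e_a$ for unit vectors and $\mathbf 1$ for the all-ones vector. A sequence $Y$ *dominates* $X$ if $s(Y)\gneq s(X)$. Concatenation is denoted by $\circ$. We write $\mathrm{OPT}$ for the largest minimum score of a valid sequence and $u_{\max}$ for the largest utility.

An *approval election* has utilities in $\{0,1\}$. It is a *nomination election* if each agent approves at most one candidate per level.

We reduce from the NP-hard problems Exact Cover and Subset Sum [12]. In the latter, we are given positive integers $z_1,\dots,z_m$ and $Z\le\sum_i z_i$, and ask for an index set $S$ with $z(S):=\sum_{i\in S}z_i=Z$.

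**Rules.** Let $N_i(x)$ be the number of entries of $x$ greater than $i$. The sum rule $\mathcal R_\Sigma$ maximizes the total score. The leximin rule $\mathcal R_{\rm lex}$ lexicographically maximizes $(N_0,N_1,\dots)$, evaluated at the score vector.

A rule is *anonymous* if permuting the agents does not change the winners. It is *scale-invariant* if multiplying all utilities by one positive integer does not change them. Rules may depend on candidate names and on the order of the levels.

**Properties.** The following are from [5].

* **P1 (Safe Concatenation).** If $\mathcal E,\mathcal E'$ have the same agents and have winners $X,X'$, then some winner $Y$ of $\mathcal E\circ\mathcal E'$ has $\min s(Y)\ge\min s(X\circ X')$.
* **P2 (Safe Union).** Let $\mathcal E,\mathcal E'$ have disjoint agent sets, equally many levels, and winners $X,X'$. On each level, unite the candidate sets, add the committee sizes, and set missing utilities to zero. If the result is an election, then one of its winners $Y$ has $\min s(Y)\ge\min s(X\cup X')$.
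* **P3 (Sub-Consistency).** For fixed candidates and committee sizes, a sequence that wins for each of two disjoint agent sets also wins for their union.
* **P4 (Pareto Efficiency).** No valid sequence dominates a winner.
* **P5 (Independent Groups).** Suppose the agents split into groups $A_1,\dots,A_r$ and the levels into $r$ consecutive blocks, such that exactly the agents in $A_j$ have a positive utility in block $j$. Then the winners are exactly the concatenations of winners of the $r$ separate elections.

On their own, these properties leave a lot of freedom.

**Observation 1.** *The rule that elects all undominated sequences is anonymous and scale-invariant and satisfies P1–P5. One of its winners can be found in polynomial time.*

*Proof.* The rule contains $\mathcal R_{\rm lex}$, which gives P1 and P2. It contains $\mathcal R_\Sigma$, which gives the algorithm. A Pareto improvement for a union of agent sets is one for at least one of the sets, which gives P3. The remaining claims are immediate. ∎

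So the ability to find *some* winner cannot replace verifiability in Theorems 1 and 2.

## 3 Central Tools

In this section, $\mathcal R$ satisfies P1 and P4. The *option set* of a valid sequence $X$ is
$$D(X)=\{s(Y)-s(X): Y\text{ valid}\}.$$
Thus $X$ is undominated if and only if it has no option $d\gneq0$. Option sets add under concatenation.

P1 concerns only the minimum score. We use it to control every agent's score by first making all scores equal.

**Lemma 1.** *Let $X^0,\dots,X^r$ be winners of elections $\mathcal E_0,\dots,\mathcal E_r$ over the same agents. Let $c_i=1+\max s(X^i)$, and let $\mathcal F_i$ be an election whose only valid sequence has score vector $c_i\mathbf 1-s(X^i)$. Let*
$$\mathcal E^*=\mathcal E_0\circ\mathcal F_0\circ\dots\circ\mathcal E_r\circ\mathcal F_r,$$
*and let $X^*$ be the valid sequence that agrees with $X^i$ on each $\mathcal E_i$. Then $D(X^*)=\sum_iD(X^i)$, and $X^*$ is undominated if and only if some winner of $\mathcal E^*$ has score vector $s(X^*)$.*

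*Proof.* The elections $\mathcal F_i$ contribute only the option $0$, which gives the first claim. We have $s(X^*)=c\mathbf 1$ with $c=\sum_ic_i$. By P1, each $\mathcal E_i\circ\mathcal F_i$ has a winner with minimum score at least $c_i$. Applying P1 another $r$ times gives a winner $Y$ of $\mathcal E^*$ with $s(Y)\ge c\mathbf 1$.

If $X^*$ is undominated, then $s(Y)=s(X^*)$. If $X^*$ is dominated, then so is every sequence with the same score vector, and none of them wins by P4. ∎

For $v\in\mathbb Z^A\setminus\{0\}$, let $\mathcal B(v)$ be the election with one level, committee size one, and two candidates. Their utility vectors are $\max(v,0)$ and $\max(-v,0)$, in this order. We call $v$ *offered* if some winner of $\mathcal B(v)$ or $\mathcal B(-v)$ has option set $\{0,v\}$.

**Observation 2.** *At least one of $v$ and $-v$ is offered. If $\mathcal R$ is anonymous and $-v$ is a permutation of $v$, then both are.*

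*Proof.* A winner of $\mathcal B(v)$ has option set $\{0,v\}$ or $\{0,-v\}$. A permutation taking $v$ to $-v$ turns $\mathcal B(v)$ into $\mathcal B(-v)$ and negates this option set. ∎

A *test* consists of a winner $X^0$ of an election $\mathcal E_0$, called the *head*, and a list $v_1,\dots,v_r$ of offered vectors. Its *combinations* are the vectors $d+\sum_{i\in S}v_i$ with $d\in D(X^0)$ and $S\subseteq\{1,\dots,r\}$. The test is *improvable* if some combination is $\gneq0$. It is *rigid* if a combination can be $\ge0$ only when $S=\emptyset$.

**Lemma 2.** *If $\mathcal R$ is verifiable, then improvable and rigid tests can be distinguished in polynomial time, provided that $\mathcal E_0$ has a bounded number of valid sequences. This also holds for rules defined only on approval elections or only on nomination elections.*

*Proof.* For each $i\ge1$, find a winner $X^i$ of $\mathcal B(\pm v_i)$ with option set $\{0,v_i\}$. Form $\mathcal E^*$ and $X^*$ as in Lemma 1, with one single-candidate level for each $\mathcal F_i$. In the restricted domains, use $c_i$ such levels with utilities in $\{0,1\}$ instead.

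Run the verifier on all valid sequences that agree with $X^*$ outside $\mathcal E_0$ and have score vector $s(X^*)$. If the test is improvable, none of them wins. If it is rigid, then $X^*$ is undominated, because $X^0$ is. By Lemma 1, some winner has score vector $s(X^*)$. By rigidity, this winner is among the sequences checked. ∎

Hence, to derive P = NP, it suffices to map yes-instances of an NP-hard problem to improvable tests and no-instances to rigid tests.

## 4 Sum Rules

**Anonymity.** A single deviation from the sum rule already yields a reduction.

**Theorem 1.** *Assume P ≠ NP. Let $\mathcal R$ be anonymous and verifiable and satisfy P1 and P4. Suppose that*

*(a) $\mathcal R$ is defined on all elections over a fixed agent set, with utilities encoded in binary, or*

*(b) $\mathcal R$ is defined on all approval elections, or on all nomination elections, and also satisfies P5.*

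*Then $\mathcal R(\mathcal E)\subseteq\mathcal R_\Sigma(\mathcal E)$ for every election $\mathcal E$ in the domain.*

*Proof.* Suppose not. Fix an election with agents $1,\dots,n$ and a winner whose option set $D$ contains a vector $d$ with $\sigma:=\sum_ad_a>0$. These data are constants in the reductions.

(a) Let $\Delta=\max_{d'\in D}\|d'\|_1$ and $M=3\Delta+1$. Given a Subset Sum instance, take the fixed winner as head. For every agent $j\ge2$, list the vectors
$$Mz_i(\mathbf e_j-\mathbf e_1)\quad(1\le i\le m)\qquad\text{and}\qquad-(MZ+d_j)(\mathbf e_j-\mathbf e_1).$$
They are offered by Observation 2. A combination $g$ is specified by $d'\in D$ and, for each $j\ge2$, an index set $S_j$ and a bit $h_j$ for the last vector. Then
$$g_j=d'_j-h_jd_j+M\bigl(z(S_j)-h_jZ\bigr).$$

If $z(S)=Z$, choose $d'=d$, $S_j=S$, and $h_j=1$ for all $j$. This gives $g=\sigma\mathbf e_1$, so the test is improvable.

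Now consider a no-instance and a combination $g\ge0$. Each listed vector has coordinate sum zero, so $0\le g_j\le\sum_ad'_a\le\Delta$. Hence $M|z(S_j)-h_jZ|\le3\Delta$, which forces $z(S_j)=h_jZ$. In a no-instance, this means $h_j=0$ and $S_j=\emptyset$. The test is rigid.

(b) Let an Exact Cover instance have universe $V$ and nonempty sets $V_1,\dots,V_m$. The integer vector $\sigma\mathbf e_1-d$ has coordinate sum zero, so we can write it as $\sum_{l=1}^{L}(\mathbf e_{a_l}-\mathbf e_{b_l})$ with $a_l\ne b_l$. Let $V'$ be $V$ together with new elements $x_1,\dots,x_L$. For each $x\in V'$, create two agents $x^+,x^-$ and put $q_x=\mathbf e_{x^+}-\mathbf e_{x^-}$.

By Lemma 1 with $r=0$, we may assume that each original agent has some positive utility in the fixed election, without changing $D$. Give the new agents zero utilities there. Append a level whose only candidate is approved by exactly the new agents. By P5, this election has a winner whose option set is $D$, padded with zeros. Take it as head, and list the vectors
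$$\sum_{x\in V_i}q_x\quad(1\le i\le m),\qquad q_{x_l}+\mathbf e_{a_l}-\mathbf e_{b_l}\quad(1\le l\le L),\qquad-\sum_{x\in V'}q_x.$$
Each has entries in $\{-1,0,1\}$ and coordinate sum zero. Thus it defines a nomination election, and it is offered by Observation 2.

Given an exact cover, combine $d$, the vectors of the cover, all vectors of the second kind, and the last vector. The result is $\sigma\mathbf e_1$, so the test is improvable.

Conversely, in a nonnegative combination the coefficient of every $q_x$ is zero. If the last vector is used, then the chosen sets form an exact cover. If it is not used, then no listed vector is used. So the test is rigid for no-instances.

In both cases, Lemma 2 gives P = NP, a contradiction. ∎

**Scale Invariance.** Without anonymity, the rule decides which of $v$ and $-v$ is offered. The reduction must then query the rule to find usable vectors.

**Theorem 2.** *Assume P ≠ NP. Let $\mathcal R$ be a scale-invariant, verifiable rule on all elections over a fixed agent set $A$, with utilities encoded in binary. If $\mathcal R$ satisfies P1 and P4, then there are $w_1,\dots,w_r\in\mathbb R^A$ with $r\le|A|$ such that every winner of every election lexicographically maximizes*
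$$\bigl(w_1\cdot s(X),\dots,w_r\cdot s(X)\bigr).$$
*Each agent has a nonzero weight, and her first nonzero weight is positive.*

Conversely, electing all maximizers of such an objective is scale-invariant and satisfies P1 and P4. We use a standard separation lemma (compare [11]).

**Lemma 3 (★).** *Let $K\subseteq\mathbb Q^A$ contain $0$ and be closed under addition and positive rational scaling. There are $w_1,\dots,w_r\in\mathbb R^A$ with $r\le|A|$ such that $(w_1\cdot v,\dots,w_r\cdot v)$ is lexicographically nonpositive for all $v\in K$, and $K$ contains every rational vector orthogonal to all $w_i$.*

*Proof of Theorem 2.* Let $K$ consist of all positive rational multiples of options of winners. By P4, it contains no vector $\gneq0$. By scale invariance, being offered depends only on a vector's direction, so the notion extends to rational vectors. Offered vectors belong to $K$.

**Claim.** *There are no $d,e\in K$ with $d+e\gneq0$.*

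The claim implies the theorem as follows. Let $d,e\in K$. By scale invariance, there is a positive integer $\lambda$ such that $\lambda d$ and $\lambda e$ are options of two winners. By the claim, the concatenation of these winners is undominated. By Lemma 1, $\lambda(d+e)$ is an option of some winner. So $K$ is closed under addition, and Lemma 3 supplies the weights. Since $\mathbf e_a\notin K$, Observation 2 gives $-\mathbf e_a\in K$, and the assertion about signs follows.

To prove the claim, suppose that $p:=d+e\gneq0$. Both $d$ and $e$ are *mixed*, meaning that each has a positive and a negative entry. Indeed, neither is $\gneq0$, and if one were $\le0$, the other would be $\gneq0$.

*Step 1: Normalizing $d$ and $e$.* Let $v=d-p/2\neq0$. If $-v$ is offered, replace $(d,e)$ by $(d,-v)$. Otherwise $v$ is offered, and we replace $(d,e)$ by $(e,v)$. In both cases the new sum is $p/2$. After rescaling, we may thus assume that $e$ is offered and that $d$ lies in the option set $D$ of a winner of an election $\mathcal E$.

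For mixed $f,f'\in D$, write $f\to f'$ if $f'\ge\alpha f$ for some rational $\alpha>0$. This is a preorder on a finite set, so there is a maximal $d^*$ with $d^*\ge\alpha_0d$ for some rational $\alpha_0>0$.

Suppose that $d'\in D$ and $d'\ge\alpha d^*$ with $\alpha>0$ rational. Then $d'$ has a positive entry, so it is mixed by P4. Maximality gives $\alpha'>0$ with $d^*\ge\alpha'd'\ge\alpha'\alpha d^*$. As $d^*$ is mixed, we get $\alpha'\alpha=1$ and hence $d'=\alpha d^*$.

Replace $(d,e)$ by $(d^*,\alpha_0e)$, and scale $\mathcal E$, $d$, and $e$ by a common integer so that $e$ is integral. The new sum $p=d+e$ is integral and $\gneq0$. Moreover,
$$d'\in D,\quad\alpha\in\mathbb Q_{>0},\quad d'\ge\alpha d\qquad\Longrightarrow\qquad d'=\alpha d.\tag{1}$$

*Step 2: Preparing the instance.* Since $D$ is finite, there is an integer $\Gamma\ge2$ such that every positive $\alpha\ne1$ with $\alpha d\in D$ has distance more than $1/\Gamma$ from both $0$ and $1$.

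Given a Subset Sum instance, include $\Gamma\sum_iz_i$ as a new number and add it to the target. The new instance is equivalent, and we denote it again by $(z_i;Z)$. Now every ratio $z(S)/Z$ is within $1/\Gamma$ of $0$ or $1$.

*Step 3: Finding nearly opposite options.* Let $Q=1+\|p\|_\infty\sum_iz_i$, and let
$$g_j=d-\tfrac jQ\,p\qquad(0\le j\le Q).$$
Since $-e\le g_j\le d$, each $g_j$ has an entry $\ge1$ and an entry $\le-1$.

We maintain indices $\ell<h$ such that $-g_h$ is offered, and $\ell=0$ or $g_\ell$ is offered. Start with $\ell=0$ and $h=Q$. At the midpoint $j$, use the verifier to check whether $g_j$ is offered. If so, set $\ell=j$. Otherwise $-g_j$ is offered, and we set $h=j$. After $O(\log Q)$ steps, $h=\ell+1$. Put $g=g_\ell$. The integer vector $p-Qg=-Qg_h$ is offered.

*Step 4: The test.* Let $D'=D$ if $\ell=0$, and $D'=\{0,g\}$ otherwise. Take a head with option set $QZ\cdot D'$. It is obtained by scaling $\mathcal E$ in the first case, and from $\mathcal B(\pm QZg)$ in the second. List the vectors $z_i(p-Qg)$. The combinations are
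$$Q\bigl(Zd'-z(S)g\bigr)+z(S)p,\qquad d'\in D'.$$
If $z(S)=Z$, then $d'=g$ yields $Zp\gneq0$, so the test is improvable.

Conversely, suppose a combination with $S\ne\emptyset$ is nonnegative. By the choice of $Q$, all entries of $Zd'-z(S)g$ exceed $-1$.

* If $\ell>0$, this vector is an integer multiple of $g$, so it is zero. Since $z(S)>0$, we get $z(S)=Z$.
* If $\ell=0$, this vector is integral, so it is nonnegative. By (1), $(z(S)/Z)\,d\in D$. Step 2 now gives $z(S)=Z$.

Thus the test is rigid for no-instances, and Lemma 2 gives P = NP. This contradiction proves the claim. ∎

## 5 Egalitarian Guarantees

We now drop both symmetry assumptions and ask only for a weak form of fairness.

**Definition 2.** A rule has an *egalitarian guarantee* if for every $n$ there are $\alpha_n>0$ and $\beta_n\ge0$ such that every winner $X$ of every $n$-agent election satisfies $\min s(X)\ge\alpha_n\mathrm{OPT}-\beta_nu_{\max}$.

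**Theorem 3.** *Assume P ≠ NP, and let utilities be encoded in binary. A subset of P1–P5 is satisfied by some tractable rule with an egalitarian guarantee if and only if it contains neither $\{\mathrm{P1},\mathrm{P4}\}$ nor $\{\mathrm{P2},\mathrm{P4}\}$. In that case, the rule can be chosen anonymous and scale-invariant, with $\alpha_n=1$ and $\beta_n=n$.*

The theorem follows from the next three propositions.

**Proposition 1.** *Unless P = NP, no verifiable rule with an egalitarian guarantee satisfies P1 and P4, even for two agents.*

*Proof.* Fix an even $N>4\beta_2/\alpha_2$. For integers $1\le p<q\le2p$, consider $N$ concatenated copies of $\mathcal B((-p,q))$. Here $\mathrm{OPT}\ge Np/2$ and $u_{\max}\le2p$, so every winner gives both agents a positive score. Its options are integer multiples of $(-p,q)$, and they include $(-p,q)$. A winner can be found with $2^N$ calls to the verifier, and it will be our head. The same construction works with the agents exchanged.

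We may assume that a Subset Sum instance comes with an integer $k>m/2$ such that every solution has exactly $k$ elements, and that $Z\le\sum_iz_i<2Z$. To see this, start with any instance with $k$ numbers and let $L$ exceed their sum. Add $L$ to each number, include $k-1$ copies of $L$, and add $kL$ to the target.

Let $M=2m\max_iz_i+2$, and form the grid of numbers $y_{ij}=Mz_i+2z_j$. Use the verifier to determine which vectors $y_{ij}(1,-1)$ are offered.

*Case 1: For each $i$, some $y_{i,j(i)}(1,-1)$ is offered.* Put $y_i=y_{i,j(i)}$, $p=MZ$, and $q=p+M-1$. For every $S$, we have $0\le y(S)-Mz(S)<M$.

*Case 2: For some $i$, no $y_{ij}(1,-1)$ is offered.* Then all vectors $y_{ij}(-1,1)$ in this row are offered, and we exchange the roles of the agents. Put $y_j=y_{ij}$, $p=kMz_i+2Z$, and $q=p+1$. The number $y(S)=|S|Mz_i+2z(S)$ is even, as is $p$. Both $2z(S)$ and $2Z$ are smaller than $M$.

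In either case, all vectors $y_i(1,-1)$ are offered, $\sum_iy_i<2p$, and
$$p\le y(S)\le q\iff z(S)=Z.$$
List these vectors with the head above. Every combination has the form
$$\bigl(y(S)-hp,\;hq-y(S)\bigr)$$
for an integer $h$. If $z(S)=Z$, then $h=1$ gives a nonnegative vector with coordinate sum $q-p>0$, so the test is improvable. Conversely, if a combination with $S\ne\emptyset$ is nonnegative, then $0<y(S)<2p$ forces $h=1$, and so $z(S)=Z$. The test is therefore rigid for no-instances, and Lemma 2 applies. ∎

**Proposition 2.** *Unless P = NP, no verifiable rule satisfies P2 and P4.*

*Proof.* Given a Subset Sum instance, build a two-agent election from the levels $\mathcal B((2z_i,-2z_i))$ and $\mathcal B((-2Z,2Z+1))$. Let $X$ select the second candidate on each. Append a level with a single candidate $f$ whose utilities make $s(X)=(c,c)$ for some $c$. The options of $X$ are
$$\bigl(2z(S)-2hZ,\;h(2Z+1)-2z(S)\bigr),\qquad h\in\{0,1\}.$$
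Such a vector is nonnegative exactly when $z(S)=hZ$. So $X$ is dominated for yes-instances. For no-instances, $X$ is the only valid sequence with score vector at least $(c,c)$.

Obtain $\mathcal E$ by adding to each of the $\tau$ levels a candidate $o$ of utility $\mu$ for both agents, where $\mu$ exceeds all other utilities. By P4, its only winner is $O=(\{o\},\dots,\{o\})$. Let $\mathcal E'$ have one new agent, candidate sets $X_t$, and committee sizes one. Her utility is $c+\tau\mu$ for $f$ and zero otherwise. The only winner of $\mathcal E'$ is $X$.

In the union, all committee sizes are two. The last committee must be $\{o,f\}$, so the new agent always scores $c+\tau\mu$. By P4, every winner contains $o$ on every level. By P2, some winner $O\cup Y$ has minimum score at least $c+\tau\mu$, so $s(Y)\ge(c,c)$ in the original election. Hence $O\cup X$ wins for no-instances. For yes-instances it is dominated and does not win. ∎

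For the positive side, we round a linear program in the manner of Lenstra et al. [13]. A *fractional sequence* consists of numbers $x_{t,c}\in[0,1]$ with $\sum_cx_{t,c}=k_t$, and scores extend linearly. For nonempty $G\subseteq A$, let $\lambda(G)$ be the maximum of $\min_{a\in G}s_a(x)$ over fractional sequences. Let $u_{\max}(G)$ be the largest utility of an agent in $G$, and put
$$b(G)=\lambda(G)-|G|\,u_{\max}(G).$$
If $G\subseteq G'$, then $b(G)\ge b(G')$.

Join two agents if both have a positive utility on a common level, and let $G_a$ be the connected component of $a$. We define two rules.

* $\mathcal R_{\rm near}$ elects all valid $X$ with $s_a(X)\ge b(G_a)$ for every agent $a$.
* $\mathcal R_{\rm near}^+$ elects those winners of $\mathcal R_{\rm near}$ that maximize $w\cdot s$ over all valid sequences for some strictly positive $w$. Here $w$ may depend on the election and on the winner.

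**Lemma 4 (★).** *A winner of $\mathcal R^+_{\rm near}$ exists and can be found in polynomial time.*

**Proposition 3.** *Both rules are anonymous, scale-invariant, and tractable, and their winners satisfy $\min s(X)\ge\mathrm{OPT}-nu_{\max}$. The rule $\mathcal R_{\rm near}$ satisfies P1, P2, P3, and P5. The rule $\mathcal R^+_{\rm near}$ satisfies P3, P4, and P5.*

*Proof.* Anonymity and scale invariance are immediate. The guarantee follows from $b(G_a)\ge b(A)\ge\mathrm{OPT}-nu_{\max}$.

Lemma 4 finds a winner of both rules. The bounds $b(G_a)$ are computed by linear programming. Suitable weights for $X$ exist exactly when the linear inequalities $w\ge\mathbf 1$ and $w\cdot u_t(\cdot,c)\ge w\cdot u_t(\cdot,c')$, for all $t$, $c\in X_t$, and $c'\in C_t\setminus X_t$, are feasible. Hence both rules are tractable.

When two agent sets are united, components only grow, so the bounds do not increase. Weight vectors for the two sets can be combined. This gives P3 for both rules. For independent groups, the components, bounds, and weighted objectives all decompose by group, which gives P5. Positive weights give P4 for $\mathcal R^+_{\rm near}$.

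Finally, different components have positive utilities on disjoint sets of levels. So one valid sequence maximizes the minimum score of every component simultaneously. It attains $\mathrm{OPT}$, and it meets all bounds by Lemma 4. Thus $\mathcal R_{\rm near}$ satisfies P1 and P2. ∎

## 6 Lex Rule

By Observation 1, the five properties do not characterize leximin among all rules. They do so among rules that rank score vectors.

**Definition 3.** A rule is *anonymous welfarist* if for each $n$ there is a complete preorder $\succeq$ on $\mathbb N_0^n$, indifferent between a vector and its permutations, such that the winners are exactly the valid sequences with $\succeq$-best score vectors.

For $r\in\mathbb N_0\cup\{\infty\}$, let $\mathcal R_{\Sigma,r}$ first maximize the total score and then lexicographically maximize $(N_i)_{0\le i<r}$. Thus $\mathcal R_{\Sigma,0}=\mathcal R_\Sigma$, and $\mathcal R_{\Sigma,\infty}$ breaks ties by leximin.

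**Theorem 4.** *The anonymous welfarist rules satisfying P1, P4, and P5 are exactly $\mathcal R_{\rm lex}$ and the rules $\mathcal R_{\Sigma,r}$. All of them satisfy P3, and only $\mathcal R_{\rm lex}$ satisfies P2.*

*Proof.* Each listed rule maximizes a lexicographically ordered objective that is additive over agents and strictly increasing in each score. This gives P3, P4, and P5. Leximin attains $\mathrm{OPT}$ and so satisfies P1 and P2, as noted in [5].

A concatenation of winners of $\mathcal R_{\Sigma,r}$ has maximum total score. Among such sequences, the winners of $\mathcal R_{\Sigma,\infty}$ have the largest minimum score, and they also win for $\mathcal R_{\Sigma,r}$. This gives P1.

To see that $\mathcal R_{\Sigma,r}$ violates P2, take two elections, each with one agent, one level, and committee size one. The first has candidates of utilities $3$ and $2$. The second has a third candidate of utility $1$. The separate winners give minimum score $1$, but the only winner of the union gives $0$.

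Conversely, let an anonymous welfarist rule satisfy P1, P4, and P5. All committees below have size one, and we identify candidates with their utility vectors.

*Step 1: Separability.* We claim that $x\succeq y$ if and only if $(x,z)\succeq(y,z)$, where $z$ is a score vector for additional agents. This is trivial if $x=y$. Otherwise, suppose first that $z\ne0$. Give the first group a level with all permutations of $x$ and $y$, and the second group a level with all permutations of $z$. Then P5 proves the claim. For $z=0$, apply this case to see that both statements are equivalent to $(x,z,1)\succeq(y,z,1)$.

*Step 2: An additive representation.* Let $N(x)=(N_0(x),N_1(x),\dots)$. Every finitely supported integer sequence equals $N(x)-N(y)$ for some $x,y$ of equal length. If $N(x)-N(y)=N(x')-N(y')$, then $(x,y')$ is a permutation of $(x',y)$. By Step 1,
$$x\succeq y\iff(x,y')\succeq(y,y')\iff(x',y)\succeq(y',y)\iff x'\succeq y'.$$
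So we may declare $N(x)-N(y)$ nonnegative when $x\succeq y$. By Step 1 and transitivity, the nonnegative elements are closed under addition.

Factoring out indifference gives a totally ordered abelian group. Let $\delta_i$ be the class of the $i$-th unit sequence. The rule maximizes $\sum_iN_i\delta_i$, and $\delta_i>0$ by P4.

*Step 3: Applying P1.* For integers $p,q\ge1$, $j\in\{0,1\}$, and $i'\ge i\ge0$, we claim that
$$p\delta_0\ge q\delta_j\quad\Longrightarrow\quad\delta_i+(p-1)\delta_{i'}\ge q\delta_{i+1}.\tag{2}$$
With superscripts denoting repetition, let
$$x=(1^p,\,j^q),\qquad y=(0^p,\,(j+1)^q),\qquad w=(i,\,(i')^{p-1},\,(i+1-j)^q).$$
The premise says that $x$ wins the level with candidates $x$ and $y$. Append a level whose only candidate is $w$. Since $\min(x+w)=i+1>i=\min(y+w)$, P1 forces $x+w\succeq y+w$. This is the conclusion of (2).

*Step 4: Two cases.* Suppose that $p\delta_0\ge(p+1)\delta_1$ for some $p\geq 1$. Multiply this by any $k\ge1$ and apply (2) with $j=1$ and $i'=i+1$. We obtain $\delta_i\ge(k+1)\delta_{i+1}$ for all $i$ and $k$. So the rule compares the sequences $N(x)$ lexicographically, and it is $\mathcal R_{\rm lex}$.

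Otherwise, put $\gamma_i=\delta_i-\delta_{i+1}$. Applying (2) with $j=0$, $q=p$, and $i'=i+2$ gives $\gamma_i\ge(p-1)\gamma_{i+1}$ for all $p\ge1$. In particular, $\gamma_i\ge0$. The case assumption gives $p\gamma_0<\delta_1\le\delta_0$ for all $p$. Thus each term of $\delta_0,\gamma_0,\gamma_1,\dots$ is at least every multiple of the next.

Let $r$ be the first index with $\gamma_r=0$, or $\infty$ if there is none. Then $\gamma_l=0$ for all $l\ge r$. The total score is $\sigma=\sum_iN_i$, and
$$\sum_iN_i\delta_i=\sigma\delta_0+\sum_{l<r}(N_0+\dots+N_l-\sigma)\gamma_l,$$
where only finitely many terms are nonzero. The rule therefore maximizes $\sigma$ first and then $(N_l)_{l<r}$ lexicographically. It is $\mathcal R_{\Sigma,r}$. ∎

## 7 Epilogue

Our results lead to the following conclusions.

* Among anonymous welfarist rules, the five properties of [5] single out leximin.
* Unless P = NP, no polynomial-time algorithm for general utilities combines safe concatenation, Pareto efficiency, and an egalitarian guarantee. In particular, the greedy rule of [5] cannot be repaired to achieve all three.
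* Giving up either Pareto efficiency or the two safeness properties allows all remaining properties to be satisfied tractably, with an egalitarian loss of at most $nu_{\max}$.

Several questions remain open. We do not know how to describe the verifiable rules satisfying P1 and P4 that are neither anonymous nor scale-invariant. Propositions 1 and 2 use large numbers, so Theorem 3 does not settle the classification for approval ballots. Finally, the rules of Proposition 3 may return many winners, and the classification may differ for rules that return exactly one.

## Appendix

### A.1 Proof of Lemma 3

Start with $V_0=\mathbb Q^A$, and suppose that $V_{i-1}\not\subseteq K$. A vector in $V_{i-1}\setminus K$ lies outside the real cone generated by $K\cap V_{i-1}$. This is because a rational linear system with a nonnegative real solution also has a nonnegative rational solution.

This cone is therefore a proper convex cone in the real span of $V_{i-1}$, so it lies in a closed halfspace of that span. Choose $w_i$, not orthogonal to all of $V_{i-1}$, with $w_i\cdot v\le0$ for all $v\in K\cap V_{i-1}$. Put $V_i=\{v\in V_{i-1}:w_i\cdot v=0\}$.

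The dimension drops at each step, so $V_r\subseteq K$ for some $r\le|A|$. For $v\in K$, if $i$ is the first index with $w_i\cdot v\ne0$, then $v\in K\cap V_{i-1}$ and hence $w_i\cdot v<0$. ∎

### A.2 Proof of Lemma 4

Choose committees arbitrarily on levels where all utilities are zero. Agents with no positive utility have bound zero, and we give them weight one. Treat every other component $G$ separately, on the levels where it has a positive utility.

Compute an optimal vertex $x$ of the linear program that maximizes $\sum_{a\in G}s_a(x)$ over fractional sequences, subject to $s_a(x)\ge\lambda(G)$ for all $a\in G$. By duality [14], there are multipliers $\mu_a\ge0$ such that $x$ maximizes $\sum_{a\in G}(1+\mu_a)s_a$ over all fractional sequences. On each level, all fractionally selected candidates must then have the same weighted utility.

Round the fractional entries to $0$ or $1$ in any way that preserves the committee sizes. The resulting valid sequence still maximizes this positively weighted sum.

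Suppose $x$ has $f$ fractional entries, spread over $\ell$ levels. Since $x$ is a vertex, $f\le\ell+|G|$. Since committee sizes are integers, $f\ge2\ell$. Hence $f\le2|G|$. The mass rounded down equals the mass rounded up, and the two together are at most $f$. So the mass rounded down is at most $|G|$, and each agent in $G$ keeps a score of at least $\lambda(G)-|G|\,u_{\max}(G)=b(G)$. ∎
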